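# How many intersection points do generalized intersection cuts need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the paradigm of Balas and Margot, cuts are derived from a stored collection of points and rays lying in a convex set S. We show that if S is lattice-free with respect to the integer variables, then in the worst case no method of forming the collection improves on full hyperplane activation. For even p, $p^2\le m\le 2^{p-7}$ and $0<\varepsilon<1$, we construct a program with p general integer variables, one continuous variable and at most m constraints, on which full activation stores $W>(m/p)^{p/2-1}$ points and closes the whole integrality gap. All collections with fewer than W points and rays, used non-recursively, together close at most a fraction $\varepsilon$ of it. With unlimited recursion, the collection size needed to reach the integer hull of every bounded program in these variables by finitely many cuts is $2^{p^2/2-\Theta(p\log p)}$. We also show that strengthening the stored points edge by edge can produce invalid cuts.

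## 1 Introduction

Let

$$\max\{c(\xi,y):(\xi,y)\in P,\ \xi\in\mathbb Z^p\}\qquad\text{(MIP)}$$

be a mixed integer program, where $P\subseteq\mathbb R^p\times\mathbb R^q$ is a rational polyhedron and c is linear. We write $P_I$ for its feasible set, assumed nonempty, and $\pi$ for the projection $(\xi,y)\mapsto\xi$. A convex subset of $\mathbb R^p$ is *lattice-free* if its interior contains no integer point.

A standard intersection cut [4] passes through the points where the edges of a simplicial cone leave a convex set S. Balas and Margot [8] tighten the cone by activating further constraints of P, and record where the edges of the resulting polyhedron leave S. Any inequality that holds at the recorded points and rays and cuts off the apex is valid. Deep cuts can thus be obtained without recursion, at the price of storing the points.

As noted in [8], the number of points can be exponential. Kazachkov, Nadarajah, Balas and Margot [15] identified this growth as the obstacle to full activation. They replaced it by partial activation, which keeps polynomially many points and rays and still guarantees validity. These observations concern particular procedures. They leave open whether a better procedure could keep few points and retain a fixed share of the strength of full activation.

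Related lower bounds measure the disjunction instead. Split cuts need not converge finitely [9], and exponentially many terms or branches can be necessary [13, 10]. Integral lattice-free polyhedra suffice [12], and Del Pia [11] characterizes the inequalities that a family of such sets can reach. For one round of cuts, Averkov, Basu and Paat [2] show that lattice-free sets with more than $2^{p-1}$ facets are needed to approximate corner polyhedra. But 2p points can span a polytope with $2^p$ facets, so a facet count does not force a large collection. Lattice-free integral polytopes with many vertices [1] do not force one either, since they may lie in a much simpler lattice-free set.

We answer the question in the negative. On our instances full activation closes the whole gap, while collections that are smaller by a single element close an arbitrarily small part of it, however many sets S are used. The number of points is close to the maximum allowed by the Upper Bound Theorem. For $m=p^2$ it exceeds $p^{p/2-1}$, although the same cut is a $\mathcal V$-polyhedral disjunctive cut [6] obtained from $O(p^3)$ points and rays. The restriction on S that these bounds require is stated in section 2.

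Section 3 constructs the polytopes on which our instances are built. Section 4 proves the main result, Theorem 4. Section 5 allows recursion and gives lower and upper bounds whose logarithms agree to first order. Section 6 shows that the strengthening procedure of [8] can cut off feasible points, and that a natural class of alternatives fails as well.

## 2 Collections of points and rays

We want bounds that do not depend on how the points are found. We therefore keep only the property that makes the cuts valid, which in [15] is called properness. Inequalities are written $a\ge0$, with a an affine function.

**Definition.** *A closed convex set $S\subseteq\mathbb R^{p+q}$ is admissible if $\operatorname{int}\pi(S)$ contains no point of $\pi(P_I)$. A collection consists of an apex v, a finite set $\mathcal P$ of points and a finite set $\mathcal R$ of rays, such that v and*

$$G:=\operatorname{conv}\mathcal P+\operatorname{cone}\mathcal R$$

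*lie in one admissible set. Its size is $|\mathcal P|+|\mathcal R|$. Its cuts are the inequalities that hold on G and are violated by v. It is proper if all its cuts are valid for $P_I$.*

Every closed convex subset of $L\times\mathbb R^q$ with L lattice-free is admissible. For admissible S, both full and partial activation yield proper collections [8, 15].

The framework of [8] also allows sets whose interior merely avoids $P_I$. No bound like ours can hold for those, because the halfspace removed by a valid cut is such a set. Using it, however, presupposes that the cut is already known to be valid.

**Proposition 1.** *A collection is proper if and only if the segment $[v,z]$ meets G for every $z\in P_I$.*

*Proof.* If $[v,z]$ meets G, an affine function that is negative at v and nonnegative on G is nonnegative at z. If it does not, strict separation of the segment from G gives a cut of the collection that is violated by z. □

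## 3 Lattice-free polytopes with many vertices

**Definition.** *A lattice-free polytope*

$$L=\{x\in\mathbb R^D:\lambda_k(x):=c_kx+b_k\ge0,\ k=1,\dots,\mu\}$$

*is blocked, with norm at most A, if*

*(i) each $(c_k,b_k)$ is an integer vector of $\ell_1$-norm at most A;*

*(ii) $[0,1]^D\subseteq L$;*

*(iii) for each k there is $z^k\in\{0,1\}^D$ with $\lambda_k(z^k)=0$ and $\lambda_j(z^k)\ge1$ for all $j\ne k$.*

Products of polygons are a classical source of polytopes with many vertices. Partitions of the vertices of a cube into faces are a known source of lattice-free polyhedra [2, Lemma 8]. The next construction combines the two.

**Theorem 2.** *Let $r\ge1$ and $t\ge2$ be integers with $32rt\le4^r$. There is a blocked polytope of dimension $D=2r+1$ with at most $rt+2r^2+1$ inequalities, norm at most $32rt^6$, and at least $(t-1)^r$ vertices.*

*Proof.* Put $d=2r$, and call $(x_{2j-1},x_{2j})$ the j-th block of $x\in\mathbb R^d$.

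(a) We first select distinct vertices $z^{j,i}$ of $[0,1]^d$, for $j\le r$ and $i\le t$, such that block j of $z^{j,i}$ is zero. Choose $\beta$ with $t\le2^\beta<2t$ and put $h=d-\beta-2$, so that $2^{h-2}\ge r$. Assign distinct 0-1 labels on the last h coordinates to $j=1,\dots,r$, with label j vanishing on any coordinates of block j among them. This can be done greedily, since each j has at least $2^{h-2}$ choices.

For each j, also fix to zero two of the first $\beta+2$ coordinates, including any that belong to block j. This leaves a face of dimension $\beta$. Let $z^{j,1},\dots,z^{j,t}$ be its first t vertices in lexicographic order.

The unselected vertices of the cube can be partitioned into a family $\mathcal F$ of at most $r(h+2+\beta)=2r^2$ faces. Indeed, the unused labels form at most rh maximal subtrees of the binary tree of labels. For each used label, two faces account for the two fixed coordinates, and at most $\beta$ faces for the rest of the lexicographic order.

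(b) For a face F of the cube, let $\rho_F(x)$ be the sum of $x_l$ over the coordinates fixed to 0 on F and of $1-x_l$ over those fixed to 1. Write $\rho_{j,i}$ when $F=\{z^{j,i}\}$. Put $E=8dt^4$ and define L in the variables $(x,w)\in\mathbb R^d\times\mathbb R$ by

$$
\begin{aligned}
1-w&\ge0,\\
E(x_{2j-1}+ix_{2j}+i^2w)+\rho_{j,i}(x)&\ge0,&& j\le r,\ i\le t,\\
3dt^2w+\rho_F(x)&\ge0,&& F\in\mathcal F.
\end{aligned}\tag{1}
$$

Conditions (i) and (ii) hold with $A=16dt^6$. For (iii), use $(0,1)$ for the first inequality, $(z^{j,i},0)$ for those of the second kind, and $(z,0)$ with z any vertex of F for those of the third.

An integer point $(x,w)$ in the interior of L would have $w\le0$. Define $z\in\{0,1\}^d$ by $z_l=1$ if and only if $x_l\ge1$. If $z\in F\in\mathcal F$, then $\rho_F(x)\le0$. If $z=z^{j,i}$, then $\rho_{j,i}(x)\le0$ and block j of x is nonpositive. In both cases an inequality of (1) fails to be strict. Hence L is lattice-free.

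(c) Fix $w=1$. For $\iota\in\{1,\dots,t-1\}^r$, let $x^\iota$ have j-th block $(\iota_j(\iota_j+1),\,-2\iota_j-1)$. At this point

$$x_{2j-1}+ix_{2j}+i^2=(i-\iota_j)(i-\iota_j-1),$$

which is zero for $i\in\{\iota_j,\iota_j+1\}$ and at least 2 for every other i.

Set to equality the d inequalities of (1) with $i\in\{\iota_j,\iota_j+1\}$. They read

$$x=x^\iota-E^{-1}J^{-1}\rho(x),\tag{2}$$

where $\rho$ lists the corresponding $\rho_{j,i}$, and J is block diagonal with blocks having rows $(1,\iota_j)$ and $(1,\iota_j+1)$. We have $\|J^{-1}\|_\infty\le2t$, so the right side of (2) is a contraction with constant at most $2td/E<1$.

On the box $\|x-x^\iota\|_\infty\le1/(2t)$, every $|\rho_F|$ and $|\rho_{j,i}|$ is at most $2dt^2$. The contraction therefore maps the box into itself, and the unique solution of (2) lies there. At this solution the other inequalities of the second kind have value at least $E-2dt^2>0$, and those of the third kind at least $dt^2>0$. We have found a vertex of L. Different $\iota$ give disjoint boxes, so there are at least $(t-1)^r$ vertices.

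Finally, L is bounded. Otherwise it has a nonzero integer recession direction g. As L is pointed, some $\lambda_k$ increases along g, and then $z^k+g$ is an interior integer point. □

In the rest of this section, and in Theorems 4 and 6, L is any blocked polytope, V is its number of vertices, and $\Delta:=A^D$. By Cramer's rule and Hadamard's inequality, the coordinates of each vertex have absolute value at most $\Delta$ and a common denominator at most $\Delta$.

We homogenize L by setting

$$\Lambda_k(x,\zeta):=c_kx+b_k\zeta,\qquad \Gamma:=\{(x,\zeta):\Lambda_k(x,\zeta)\ge0\text{ for all }k\}.$$

Since L is bounded and full dimensional, $\Gamma$ is the cone generated by $L\times\{1\}$, and $\zeta$ is a nonnegative combination of the $\Lambda_k$. For each vertex u of L, choose D inequalities that determine u, and let $\Phi_u$ be the sum of the corresponding $\Lambda_k$.

**Proposition 3.** *Let $H\subseteq\Gamma$ be a polyhedron that contains a point with $\zeta<1/2$ and, for every vertex u of L, a point with $\zeta\ge1$ and $\Phi_u<\zeta/(4\Delta)$. Then H cannot be generated by fewer than $V+1$ points and rays.*

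*Proof.* Say that $x\in L$ is *near* u if $\Phi_u(x,1)<1/(2\Delta)$. Every vertex $u'\ne u$ has $\Phi_u(u',1)\ge1/\Delta$. So if x is near u, every expression of x as a convex combination of vertices gives u weight more than 1/2. In particular no point is near two vertices.

By hypothesis, $\Phi_u-(\zeta-1/2)/(2\Delta)$ is negative somewhere on H. Hence it is negative at a generating point, or its linear part is negative on a generating ray. Let $(x,\zeta)\in\Gamma$ be this generator. As $\Phi_u\ge0$ on $\Gamma$, we have $\zeta>1/2$ if it is a point and $\zeta>0$ if it is a ray. In both cases $x/\zeta$ is near u.

This gives V distinct generators. A generating point with $\zeta<1/2$ is one more. □

## 4 The non-recursive paradigm

We now come to the main result. The instance is built on a flat pyramid, with the fractional point close to its tip. Such pyramids are also used in [2], where facets are counted.

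**Theorem 4.** *Let L be a blocked polytope, $p=D+1$ and $0<\varepsilon<1$. There is a program $\max\{y:(\xi,y)\in P,\ \xi\in\mathbb Z^p\}$ with $q=1$ and $\mu+1$ constraints that has the following properties.*

*(a) The linear relaxation has a single basic solution v, which is optimal with value 1. The mixed integer optimum is 0.*

*(b) Full activation, with a lattice-free set, produces $V+1$ intersection points and the cut $y\le0$.*

*(c) Some point of P with $y=1-\varepsilon$ satisfies every cut of every proper collection with apex v and size at most V.*

*Proof.* Put

$$\theta=\frac{\varepsilon}{p+1},\qquad B=\lceil3/\theta\rceil,\qquad \eta=\frac1{64\mu DA^2\Delta^2}.$$

The integer variables are $\xi=(x,s)\in\mathbb Z^D\times\mathbb Z$. We work in the affine coordinates $(x,\zeta)$, where $\zeta=1+Bs$. Let

$$M:=\Gamma\cap\{\zeta\le B+1\}.$$

This is a pyramid with $V+1$ vertices. An interior integer point would have $s=0$ and $x\in\operatorname{int}L$, so M is lattice-free.

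Let $\omega=(\tfrac12,\dots,\tfrac12,1)$. Conditions (i) to (iii) give $1/2\le\Lambda_k(\omega)\le A$. Thus $f:=\eta\omega/(2A)$ lies in $\operatorname{int}M$. Define P by

$$y\le\frac{\Lambda_k(\xi)}{\Lambda_k(f)}\quad(k=1,\dots,\mu),\qquad y\le\frac{B+1-\zeta(\xi)}{B+1-\zeta(f)}.$$

Then P is the cone with apex $v=(f,1)$ over $M\times\{0\}$. As M is lattice-free and contains integer points, (a) holds. The extreme rays of P meet the boundary of $S=M\times\mathbb R$ at the vertices of $M\times\{0\}$, which gives (b).

For $z\in M$ write $d_z=(z,0)-v$, and let $\bar z$ be the centroid of M. The point in (c) is $v+\varepsilon d_{\bar z}$. Suppose it violates a cut $a\ge0$ of a proper collection with apex v. We show in three steps that the collection has size at least $V+1$.

*Step 1: $\pi(G)$ contains $f+\theta(M-f)$.* Scale a so that $a(v+td_z)=-1+t\alpha(z)$, where $\alpha$ is affine. Then $\alpha(\bar z)<1/\varepsilon$.

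The points $z\in M\setminus\{f\}$ for which the halfline from f through z meets the integer lattice are dense in M. For each of them the ray $v+td_z$, $t>0$, contains a feasible point. Hence $\alpha\ge0$ on M. The centroid of a convex body in $\mathbb R^p$ satisfies $\bar z+(\bar z-z)/p\in M$ for all $z\in M$. It follows that

$$\alpha(z)\le(p+1)\alpha(\bar z)<1/\theta\qquad\text{for all }z\in M.$$

By Proposition 1, each of the rays just considered meets G. Since $a\ge0$ on G, it does so at some $t>\theta$. The closed polyhedron

$$H:=\pi\bigl(\operatorname{conv}(\{v\}\cup\mathcal P)+\operatorname{cone}\mathcal R\bigr)$$

therefore contains $f+\theta(M-f)$. In particular $f=\pi(v)$ is interior to H. So it is a redundant generator, and $H=\pi(G)$.

We have $f+\theta(M-f)=(1-\theta)f+\theta M$, $\Lambda_k(f)\le\eta/2$ and $\theta(B+1)\ge3$. Consequently

$$T:=\{g:\Lambda_k(g)\ge\eta/2\text{ for all }k,\ \zeta(g)\le3\}\subseteq H.$$

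*Step 2: an affine image of H lies in $\Gamma$.* Put $|g|=\max_j|\Lambda_j(g)|$. Writing $\zeta=\sum\gamma_j\Lambda_j$ with $\gamma\ge0$ and evaluating at $\omega$ gives $\sum\gamma_j\le2$, so $|\zeta(g)|\le2|g|$. We claim that

$$\Lambda_k(g)\ge-\eta(1+|g|)\qquad\text{for all }g\in H\text{ and all }k.\tag{3}$$

Suppose not. Let $z=(z^k,1)$, $\kappa=1/(2+2|g|)$ and $g^*=z+\kappa(z-g)$. Then

$$\Lambda_k(g^*)>\eta/2,\qquad \Lambda_j(g^*)\ge1-\kappa|g|>1/2\quad(j\ne k),\qquad \zeta(g^*)<2.$$

Thus $g^*\in\operatorname{int}T$. Since z lies strictly between $g^*$ and g, it is interior to H. But $z\in\pi(P_I)$, which contradicts admissibility. This proves (3).

Let $\Lambda=\sum_j\Lambda_j$. For $g\in H$, (3) gives

$$1+\Lambda(g)\ge(1-2\mu\eta)(1+|g|)\ge(1+|g|)/2,$$

and so $\Lambda_k(g)\ge-2\eta(1+\Lambda(g))$. As $\Lambda_k(\omega)\ge1/2$, the affine map

$$\Psi(g):=g+4\eta(1+\Lambda(g))\,\omega$$

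sends H into $\Gamma$.

*Step 3: counting generators.* The set T contains $\eta\omega$ and the points $(u,1)+\eta\omega$, where u ranges over the vertices of L. At all of them $1+\Lambda\le3\mu A\Delta$. Their images under $\Psi$ are therefore of the form $\tau\omega$ and $(u,1)+\tau\omega$, with

$$0<\tau\le13\eta\mu A\Delta<\frac1{4DA\Delta}.$$

The first image has $\zeta<1/2$. The others have $\zeta\ge1$ and $\Phi_u\le\tau DA<1/(4\Delta)$. By Proposition 3, $\Psi(H)$ needs at least $V+1$ generators. It is an affine image of G, so the same holds for G. □

Since v is the only basic solution, part (c) covers every choice of initial cone from the constraints of P.

**Corollary 5.** *Let p be even, $p^2\le m\le2^{p-7}$ and $0<\varepsilon<1$. There is a program as in Theorem 4 with at most m constraints, coefficients of $O(p\log m+\log(1/\varepsilon))$ bits, and $V\ge(m/p)^{p/2-1}$.*

*Proof.* Take $r=p/2-1$ and $t=\lceil m/p\rceil+1$. Then $rt\le m/2+2r\le m$, so $32rt\le4^r$ and Theorem 2 applies. The number of constraints is at most $m/2+2r+2r^2+2\le m$. The bit size follows from $\log A=O(\log m)$. □

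By the Upper Bound Theorem [17], a polytope of dimension at most p with at most m facets has at most $2\binom m{\lfloor p/2\rfloor}$ vertices. For even p, full activation on a pointed cone in $\mathbb R^{p+1}$ with m constraints thus never yields more than $2(2em/p)^{p/2}$ points and rays. The exponent in Corollary 5 is therefore asymptotically best possible.

The cut $y\le0$ itself is not hard to derive. Reversing the facet inequalities of M gives a valid disjunction with at most m terms, and $y\le0$ holds on each term. An optimal basis of a term supplies one point and $p+1$ rays on which it holds. So the method of [6] obtains the cut from $m(p+2)$ points and rays, which need not lie in one admissible set. It is also a lift-and-project cut from a linear program of polynomial size. Thus the equivalence between lift-and-project cuts and generalized intersection cuts [7] does not preserve size, even up to a polynomial.

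Our bounds concern collections that certify validity by themselves. They do not apply to row generation schemes that check validity with a separate oracle.

## 5 Iterating the cut generation

We next allow any apex and any number of rounds. Properness refers only to $P_I$, so the order in which the cuts are derived does not matter for a lower bound.

As in [9, 11, 13], the obstruction is a lattice-free polytope spanned by optimal solutions. The polytope L need not be integral. We show that a few extra variables make its vertices matter nevertheless. The tool is Sylvester's sequence, used in [18, 3] to construct large lattice simplices:

$$\sigma_1=2,\qquad \sigma_{i+1}=\sigma_1\cdots\sigma_i+1,\qquad N:=\sigma_1\cdots\sigma_\ell.$$

By induction, $\sum_{i\le\ell}1/\sigma_i=1-1/N$ and $2^{2^{\ell-1}}\le N<2^{2^\ell}$.

**Theorem 6.** *Let L be a blocked polytope, let $\ell$ be such that $N\ge4DA\Delta^2$, and put $p=D+\ell$. There is a rational polytope $P\subseteq\mathbb R^p\times\mathbb R$ with $\mu+\ell+1$ constraints such that $y\le0$ is valid for $P_I$, but does not follow from P and finitely many cuts of proper collections of size at most V.*

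*Proof.* The integer variables are $\xi=(x,s)\in\mathbb Z^D\times\mathbb Z^\ell$. Put $\zeta(s)=N(1-\sum_is_i/\sigma_i)$ and

$$M:=\{(x,s):s\ge0,\ \Lambda_k(x,\zeta(s))\ge0\text{ for all }k\}.$$

This is the convex hull of $NL\times\{0\}$ and the points $(0,\sigma_ie_i)$. An interior integer point would have $s\ge\mathbf1$, hence $\zeta(s)\le1$. As $b_k\ge0$, it would have $x\in\operatorname{int}L$. So M is lattice-free.

Define P by $y\ge0$, $y\le s_i$ for all i, and $y\le\Lambda_k(x,\zeta(s))$ for all k. Then $P_I=(M\cap\mathbb Z^p)\times\{0\}$, while P contains a point $z^+$ with $y>0$.

Suppose that finitely many cuts remove all points of P with $y>0$. Let $\bar z$ be the average of the feasible points. One of the cuts, say $a\ge0$, removes points of $[\bar z,z^+]$ arbitrarily close to $\bar z$. Then $a(\bar z)=0$, so a vanishes on $P_I$.

Consider the collection of this cut. For $z\in P_I$, the only point of $[v,z]$ with $a\ge0$ is z. By Proposition 1, $P_I\subseteq G$. Hence $H:=\pi(G)$ contains $M\cap\mathbb Z^p$, and by admissibility none of these points is interior to H.

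We claim that $\Lambda_k\ge0$ on H for every k. For a vertex u of L, let $n_u\le\Delta$ be a common denominator of its coordinates. The point $z^k$ lies in the relative interior of the facet $F_k=L\cap\{\lambda_k=0\}$. The integer points

$$Nz^k+n_u(u-z^k),\qquad u\text{ a vertex of }F_k,$$

lie in $NF_k$, span its affine hull, and have $Nz^k$ as a strictly positive convex combination. Placed at $s=0$ and taken together with the points $(0,\sigma_ie_i)$, they span the hyperplane $\Lambda_k=0$ of $\mathbb R^p$. Moreover,

$$(z^k,\mathbf1)=\frac1N(Nz^k,0)+\sum_i\frac1{\sigma_i}(0,\sigma_ie_i).$$

So H contains a neighborhood of $(z^k,\mathbf1)$ within this hyperplane. It also contains $(z^j,\mathbf1)$ for $j\ne k$, where $\Lambda_k>0$. A point of H with $\Lambda_k<0$ would make $(z^k,\mathbf1)$ interior to H. This proves the claim.

The image of H under $(x,s)\mapsto(x,\zeta(s))$ thus lies in $\Gamma$. It contains the origin, which is the image of $(0,\sigma_1e_1)$. For each vertex u it also contains $(n_u\lfloor N/n_u\rfloor u,\,N)$, since the first component is an integer point of $NL$. At this point

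$$\Phi_u=(N-n_u\lfloor N/n_u\rfloor)\,\Phi_u(0,1)<\Delta DA\le\frac N{4\Delta}.$$

By Proposition 3, the collection has size at least $V+1$. □

**Corollary 7.** *If $p^2\le m\le2^{p-13}/p^2$, there is a polytope as in Theorem 6 with at most m constraints, coefficients of $O(p^2)$ bits, and*

$$V\ge(m/p)^{p/2-\log_2p-4}.$$

*Proof.* Let $\ell$ be the least integer such that $\ell\ge2\log_2p+5$ and $p-\ell$ is odd. Put $r=(p-\ell-1)/2$ and $t=\lceil m/p\rceil+1$. Then $r>p/2-\log_2p-4$ and $32rt\le32m\le4^r$, so Theorem 2 applies.

The number of constraints is at most $m/2+2r+2r^2+\ell+2\le m$. Also $4DA\le(32rt)^6\le2^{6p}$, and therefore

$$4DA\Delta^2\le(4DA)^{2D+1}\le2^{12p^2}\le N<2^{128p^2}.\qquad\square$$

For the upper bound we use an induction over faces of the kind found in [12]. As in [15], any inequality valid for the current relaxation may be activated. We also use the theorem of Lovász [16] (see [2, section 3.1]) that every full dimensional lattice-free set in $\mathbb R^p$ lies in a lattice-free polyhedron with at most $2^p$ facets.

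**Theorem 8.** *If P is a polytope, then $\operatorname{conv}P_I$ is reached by finitely many cuts, each obtained by full activation of inequalities valid for the current relaxation. Each cut comes from a proper collection with at most*

$$2\binom{2^p+p+1}{\lfloor p/2\rfloor}$$

*points and $2q$ rays.*

*Proof.* We maintain a polytope K with $P_I\subseteq K\subseteq P$. We treat the faces F of $\pi(P)$ in order of increasing dimension, and arrange that $K\cap\pi^{-1}(F)\subseteq\operatorname{conv}P_I$. The last face is $\pi(P)$ itself.

Fix F and an inequality $b\ge0$ from a finite description of $\operatorname{conv}P_I$. The set

$$U:=\operatorname{relint}F\cap\pi(P\cap\{b<0\})$$

is convex, bounded and free of integer points. It is open in the affine hull of F, because the minimum of b over a fiber of P is a convex function of $\xi$. If $U=\emptyset$, then $b\ge0$ already holds on $K\cap\pi^{-1}(F)$.

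Otherwise, thicken U slightly in the directions orthogonal to F. Apply the theorem of Lovász and intersect the result with a large simplex. This gives a lattice-free polytope $Q=\{\xi:\chi_i(\xi)\ge0\text{ for all }i\}$ with at most $2^p+p+1$ facets and $U\subseteq\operatorname{int}Q$. Replace K by the polytope

$$K':=\operatorname{conv}\bigl(K\setminus\pi^{-1}(\operatorname{int}Q)\bigr).$$

Since $K\cap\pi^{-1}(F)$ is a face of K, the part of $K'$ over F is the convex hull of the points of K over $F\setminus\operatorname{int}Q$. These satisfy $b\ge0$, by the definition of U over the relative interior of F and by induction over its relative boundary. Repeating the step for every b completes the treatment of F.

It remains to generate each inequality $a\ge0$ of $K'$ that is violated somewhere on K. It holds on every set $K\cap\{\chi_i\le0\}$. By linear programming duality there are $\gamma_i>0$ with

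$$K\subseteq C:=\{a+\gamma_i\chi_i\ge0\text{ for all }i\}.$$

Take the admissible set $S=\pi^{-1}(Q)\cap\{a\le0\}$. A point of C lies in $\operatorname{int}S$ exactly when $a<0$.

The directions that change neither $\xi$ nor a form a space of dimension at most q, which we store as at most $2q$ rays. Modulo this space, $C\cap\{a\le0\}$ is a polytope. The edges of C leave $\operatorname{int}S$ at the vertices of $C\cap\{a=0\}$, a polytope of dimension at most p with at most $2^p+p+1$ facets. The Upper Bound Theorem gives the stated count.

As apex take a vertex of C that minimizes a. Then $G=C\cap\{a=0\}$, so $a\ge0$ is a cut of the collection. The collection is proper by Proposition 1, because $P_I\subseteq C\cap\{a\ge0\}$. □

Let $\nu(p)$ be the least size such that finitely many cuts from proper collections of at most that size yield $\operatorname{conv}P_I$, for every rational polytope P with p integer variables and one continuous variable.

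**Corollary 9.**

$$\tfrac12p^2-\tfrac52p\log_2p-O(p)\ \le\ \log_2\nu(p)\ \le\ \tfrac12p^2-\tfrac12p\log_2p+O(p).$$

*Proof.* Use Corollary 7 with $m=\lfloor2^{p-13}/p^2\rfloor$, and Theorem 8. □

## 6 Moving the intersection points

If the points cannot be made fewer, one may try to make them deeper. Let $S=\{0\le\xi\le1\}$ for a single integer variable $\xi$. Section 6 of [8] considers each edge along which an integer nonbasic variable increases, and reduces modulo 1 the rate at which $\xi$ changes on it. In the nonbasic coordinates of the initial cone, this moves the intersection point outward along its edge.

For one simplicial cone this is the classical strengthening, and it is valid. After an activation, different edges may use different integer shifts for the same variable, and validity can be lost.

To see this, let $\xi$ and s be 0-1 variables subject to

$$\tfrac12-\tfrac98s\ \le\ \xi\ \le\ \tfrac34+\tfrac98s.$$

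The feasible points have $s=1$ and $\xi\in\{0,1\}$. Start from the cone defined by $s\ge0$ and the left inequality, whose surplus we call $s'$, and activate the right inequality. Two edges leave S. They start at $\xi=1/2$ and $\xi=3/4$, and s increases along both.

Their rates $-9/8$ and $9/8$ are replaced by $-1/8$ and $1/8$. The strengthened points are then $(s,s')=(4,0)$ and $(2,19/4)$, and the cut through them is

$$19s+8s'\ge76.$$

Its left side equals 24 and 32 at the two feasible points, so both are cut off. Recording the points in the coordinates $(s,\xi)$, with $\xi$ modularized, gives $s+2\xi\ge4$, which has the same effect. Activating the remaining bounds adds no intersection points. Hence Corollary 9 and Theorem 10a of [8] do not hold as stated.

Moving the points by a smaller amount does not help.

**Theorem 10.** *Let $\xi=\xi_0+\sum_jg_js_j$, $s\ge0$, with $0<\xi_0<1$, where the integer variables are $\xi$ and some of the $s_j$. Suppose that $g_1>0>g_2$ and that $s_2$ is continuous. Add and activate the constraint $\xi\ge\xi_0/2$. Move the intersection point on the first ray outward by any positive amount, and the other points outward by any nonnegative amounts. Then the collection with apex $s=0$ is not proper.*

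*Proof.* The intersection points are $((1-\xi_0)/g_j)e_j$ for $g_j>0$. Every stored ray d satisfies $d\ge0$ and $gd\ge0$, and this includes points moved to infinity. For small $\eta>0$, the inequality

$$gs+\eta\sum_{j\ne1,\ g_j>0}g_js_j\ \ge\ (1+\eta)(1-\xi_0)$$

therefore holds at all moved points and along all rays, and it is violated by the apex.

Now let $s_1$ be a large integer, choose $s_2\ge0$ so that $\xi=1$, and set the other $s_j$ to zero. This point is feasible, and the left side equals $1-\xi_0$ there. □

The case $g_1<0<g_2$ is symmetric. The row of $\xi$ at the apex does not reveal the activated constraint. So a rule that sees only this row can never safely move a point outward when the row contains a continuous variable of the opposite sign. A rule that sees only $\xi_0$ and the rate along the edge, as modularization does, cannot safely move any point outward. Strengthening an individual cut through its multipliers [5, 14] is not affected.

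\*

We have shown that, for admissible sets S, the size of the stored collection is a cost of the paradigm itself and not of one procedure for carrying it out. Without recursion, a collection as large as that of full activation can be needed to close any fixed part of the gap. With recursion, finite convergence requires collections of size $2^{p^2/2-\Theta(p\log p)}$ in the worst case. Both constructions use general integer variables. We do not know how many points are needed to approximate the non-recursive bound for mixed 0-1 programs.
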